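# The Redundancy Required to Limit the Burstiness of Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** An erasure code can lengthen the average burst of packet loss even as it lowers the loss rate. We ask how much redundancy it takes to keep bursts short. We assume Bernoulli network losses, uniformly distributed packet contents, and unrestricted block length. For any nondecreasing function $b$, we find the least redundancy with which one code makes runs of $b(p)$ consecutive losses vanishingly rare at every loss rate $p$ in a range. The answer is given by a binary-tree recursion, and nonlinear codes cannot improve on it. It lies between $J=\int dp/((1-p)^2b(p))$ and $J/\ln 2$, and both constants are best possible. For a single loss rate, we also find the least mean burst length of systematic codes that have too little redundancy for full recovery.

## I. Introduction

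A block erasure code sends $N$ media packets as $N+K$ packets, so that the receiver can rebuild some of those that the network drops. The ratio $K/N$ is its redundancy. If packets are dropped independently with probability $p$, long codes recover essentially everything once the redundancy exceeds $p/(1-p)$. Voice and video applications need less than full recovery, since they can conceal a short gap. Long gaps do the most harm.

McCann and Fendick [1] modeled the length of consecutive losses under codes of Reed–Solomon type. They observed that coding raises it above the uncoded mean of $1/(1-p)$. Their work starts from a code and produces a curve of burst length against $p$. We reverse the question: *given such a curve as a ceiling on burst length, what is the least redundancy of any code that stays under it?*

A ceiling on burst length does not name any packet that must be delivered. A sender who could see the drops would break up every pair of losses by repairing a fraction at most $p^2$ of the packets. Protecting every second packet in advance repairs a fraction $p/2$, which is far more when $p$ is small. For full recovery, a code does as well as a sender who sees the drops, so one might hope for a code that directs its repairs to the bursts. We prove that no code improves on assigning protection levels to positions in advance, and we find the best assignment. Our results are as follows.

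- At one loss rate, protecting evenly spaced packets is asymptotically optimal among systematic codes with too little redundancy for full recovery. It minimizes the mean burst length and the frequency of runs of every length at once (Theorem 1).
- For ceilings at finitely many loss rates, a recursion gives the exact least redundancy. The lower bound covers nonlinear and nonsystematic codes, every alphabet, and decoders with a vanishing rate of wrong outputs (Theorem 2).
- An integral estimates this redundancy within the sharp factor $1/\ln2$. It also decides which ceilings can be met for all $p<1$ with finite redundancy (Theorem 3).
- Suppressing all bursts longer than the uncoded mean, for every $p<p_{\max}$, takes redundancy $\log_2\frac1{1-p_{\max}}+O(1)$. A Reed–Solomon code needs $p_{\max}/(1-p_{\max})$. Theorem 4 gives the exact value.

Frossard [2] computed the average burst length after decoding for conventional block codes. Error spreading [3] shortens bursts by reordering packets, which has no effect on independent losses. The closest work is priority encoding transmission [4], [5], which finds the cost of protection levels *once they have been assigned*. Our constructions, and the entropy chain in Section IV-D, are systematic and source-dependent versions of that theory. The main new step is Lemma 4, which extracts protection levels from an arbitrary code. Ahmed and Wagner [6] and Roozbehani and Polyanskiy [7] study partial recovery at several loss levels, but measure the fraction of symbols recovered and not their arrangement. In the setting of [7], nonlinear codes outperform all systematic linear codes.

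Like [1], we use the Bernoulli model for the network. Our lower bounds hold at every block length, while the matching constructions use long blocks.

Section II sets up the model. Section III treats a single loss rate, and Section IV treats a range of loss rates.

## II. Runs of Loss After Erasure Coding

Packets are symbols from an alphabet of size $q\ge2$, and entropies are in base $q$. A block $X=(X_1,\dots,X_N)$ is uniformly distributed. Successive blocks are independent and are coded and decoded separately. We write $[N]=\{1,\dots,N\}$ and
$$\theta(p)=\frac p{1-p}.$$

**Definition:** A *code* is an injective map $X\mapsto(Z_1,\dots,Z_n)$, where $n=N+K$. It is *systematic* if $Z_i=X_i$ for $i\le N$.

The network drops a set $D\subseteq[n]$, independent of $X$. The received word $Y_D$ consists of $D$ and the packets $Z_\ell$ with $\ell\notin D$. We say that $D$ has *rate* $p$ if it contains each position independently with probability $p$, and we then also write $Y_p$ for $Y_D$.

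**Definition:** A *decoder* is a function of the received word that, for each $i\in[N]$, either delivers a value for $X_i$ or declares it *lost*. The *exact decoder* delivers precisely the packets that the received word determines. Let $P_{\rm err}(p)$ be the expected fraction of media packets delivered with a wrong value. It is zero for the exact decoder.

**Definition:** A *$b$-window* is a set of $b$ consecutive media positions. Let $P_b(p)$ be the probability that all packets of a $b$-window are lost, averaged over the $N$ starting positions in a block. The window may continue into later blocks.

As in [1], a maximal run of lost packets is called a *loss row*. Loss rows occur with frequency $P_1-P_2$, so their long-run mean length is
$$C=\frac{P_1}{P_1-P_2}.$$

**Remark:** In [1], the ratio of losses to rows is formed within each cluster of damaged blocks and then averaged. Our $C$ is the ratio over the whole stream. We do not use any formula from [1].

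Suppose that a random variable $V$ determines a set $T\subseteq[N]$ and the values $X_i$ for $i\in T$. Given $V$, at most $q^{N-|T|}$ blocks are possible, and therefore
$$I(X;V)\ge \mathbb E|T|. \tag{1}$$

Our constructions use the following standard fact.

**Lemma 1.** *Fix $q$, $0<p<1$ and $\gamma>0$. There are systematic codes with $M$ media packets and $\lceil(\theta(p)+\gamma)M\rceil$ redundancy packets such that, at every rate up to $p$, the exact decoder loses some packet with probability $e^{-\Omega(M)}$. If $q$ is a prime power, they can be linear.*

*Proof:* Compute the redundancy packets by a uniformly random map, or a uniformly random linear map. If $e$ media packets are dropped and $k$ redundancy packets arrive, a second consistent block exists with probability at most $q^{e-k}$. At rate $p$ we have $\mathbb E[k-e]\ge(1-p)\gamma M$. By Hoeffding's inequality, the average failure probability is $e^{-\Omega(M)}$, so some map achieves this. Lowering the rate only helps the exact decoder. ∎

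We call this *protecting* the $M$ packets at rate $p$.

## III. Single Loss Rate

In this section $p$ is known and the redundancy is less than $\theta(p)$. We use Harris's inequality [8]: under a product measure, increasing events $G_1,\dots,G_b$ satisfy $\Pr(\bigcap_i G_i)\ge\prod_i\Pr(G_i)$.

**Theorem 1.** *Let $0<p<1$ and $0<\delta<1$, and put $\bar\delta=\min(\delta,\frac12)$. Under exact decoding, every systematic code with $K/N\le\delta\,\theta(p)$ satisfies*
$$P_b(p)\ge p^b\max(1-b\delta,0)\quad\text{for all }b\ge1,$$
$$C\ge\Big(1-p+\frac{p\bar\delta}{1-\bar\delta}\Big)^{-1}.$$
*One sequence of such codes attains all of these bounds in the limit.*

*Proof:* Given $X=x$, let $h_i(x)$ be the probability that the received packets other than the $i$-th determine $X_i$. Packet $i$ is then lost with conditional probability $p(1-h_i(x))$. Let $h$ be the average of $h_i(x)$ over $i$ and $x$, so that $P_1=p(1-h)$. The expected number of delivered packets is $N(1-p+ph)$. By (1),
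$$N(1-p+ph)\le I(X;Y_p)\le(1-p)(N+K),$$
and hence $h\le\delta$.

Once the contents of all blocks are fixed, the loss of a given packet is an increasing event of the dropped set. A $b$-window $W$ is therefore lost with conditional probability at least
$$\prod_{i\in W}p(1-h_i)\ge p^b\Big(1-\sum_{i\in W}h_i\Big).$$
Averaging gives $P_b\ge p^b(1-bh)$, which proves the first bound. It also gives
$$\frac1C=1-\frac{P_2}{P_1}\le 1-p+\frac{ph}{1-h}.$$
This proves the second bound when $\delta\le\frac12$. For larger $\delta$, that bound only says $C\ge1$.

For the construction, take $0<\delta'<\delta$. Protect at rate $p$ the packets $i$ with $\lfloor i\delta'\rfloor>\lfloor(i-1)\delta'\rfloor$, and send the others uncoded. For small $\gamma$ and large $N$, the redundancy is at most $\delta\theta(p)$.

Every $b$-window inside a block contains $\lfloor b\delta'\rfloor$ or $\lceil b\delta'\rceil$ protected packets, and the average number tends to $b\delta'$. The fraction of windows containing none thus tends to $\max(1-b\delta',0)$. Those windows are lost with probability $p^b$, and the others with vanishing probability. Now let $\delta'$ increase to $\delta$ slowly as $N\to\infty$. The limit of $C$ follows from those of $P_1$ and $P_2$. ∎

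For example, take the redundancy $2/5$ used in Figure 1 of [1], with $p=1/2$. Long systematic codes can bring $C$ down to $1.2$ and no further. Without coding, $C=2$.

## IV. Range of Loss Rates

### A. Burst Limits and Labelings

We now require one code to serve several loss rates, with longer bursts tolerated on worse networks.

**Definition:** A *burst limit* is a list $(p_1,b_1),\dots,(p_m,b_m)$ with $0<p_1<\dots<p_m<1$ and integers $1\le b_1<\dots<b_m$. A sequence of codes *meets* it if
$$\sigma=\sum_{j=1}^m\big(P_{b_j}(p_j)+P_{\rm err}(p_j)\big)\longrightarrow0.$$
A different decoder may be used for each $j$. Let $\rho^*$ be the infimum of $\limsup K/N$ over such sequences.

Put $\theta_0=0$ and $\theta_j=\theta(p_j)$.

**Definition:** A *labeling* assigns one of $\theta_0,\dots,\theta_m$ to each position of an interval. It is *valid* if, for every $j$, every $b_j$-window in the interval contains a label at least $\theta_j$.

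A label is the redundancy spent on that packet. For $(b_1,b_2,b_3,b_4)=(1,2,3,4)$, one valid labeling is
$$\theta_1\ \ \theta_3\ \ \theta_1\ \ \theta_4\ \big|\ \theta_1\ \ \theta_3\ \ \theta_1\ \ \theta_4\ \big|\ \cdots \tag{2}$$

### B. Computing the Cost of the Best Labeling

Let $w(t)=\max\{\theta_j:b_j\le t\}$, with $w(t)=0$ for $t<b_1$. Define $F(0)=0$ and
$$F(t)=w(t)+\min_{0\le a\le t-1}\big(F(a)+F(t-1-a)\big),$$
$$\lambda=\min_{1\le t\le b_m}\frac{F(t-1)+\theta_m}{t}. \tag{3}$$
Recursions of this type are classical [9]. Computing $\lambda$ takes $O(b_m^2)$ arithmetic operations.

**Lemma 2.** *The least sum of a valid labeling of $N$ positions is $F(N)$, and $F(N)\ge\lambda(N+1)-\theta_m$. The positive integers have a periodic valid labeling with mean $\lambda$.*

*Proof:* In a valid labeling of $t$ positions, a largest label is at least $w(t)$, and the parts to its left and right are valid. Conversely, place $w(t)$ between valid labelings of lengths $a$ and $t-1-a$. The result is valid, because a $b_j$-window through the new position has $b_j\le t$. This proves the first claim by induction.

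The inequality holds for $N<b_m$ by (3). For $N\ge b_m$ we have $w(N)=\theta_m$. So for some $a+a'=N-1$, induction gives
$$F(N)+\theta_m=(F(a)+\theta_m)+(F(a')+\theta_m)\ge\lambda(N+1).$$

Finally, let $t$ attain the minimum in (3). Follow an optimal labeling of $t-1$ positions with one label $\theta_m$, and repeat. Every window either contains a label $\theta_m$ or lies within one copy of the optimal labeling. ∎

### C. Finding the Protected Packets of an Arbitrary Code

An arbitrary code has no labels, and the packets that it recovers can depend on both $D$ and $X$. We will find a set of positions that depends on $X$ alone, meets almost every window, and can be approximately identified by the receiver.

**Definition:** Let $D$ have rate $s$, and let $r<s$. A *thinning of $D$ to rate $r$* keeps each element of $D$ independently with probability $r/s$. Different thinnings are independent given $D$.

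The next lemma is a form of reverse hypercontractivity [10]. We include a short proof by the entropy-coupling method, as used for reverse Brascamp–Lieb inequalities [11].

**Lemma 3.** *Let $0<r<s<1$, let $D$ have rate $s$, and let $D_1,\dots,D_b$ be thinnings to rate $r$. There is $c=c(r,s,b)\ge1$, independent of $n$, such that for all families $\mathcal A_1,\dots,\mathcal A_b$ of subsets of $[n]$,*
$$\Pr(D_k\in\mathcal A_k\text{ for all }k)\ge\prod_k\Pr(D_k\in\mathcal A_k)^c.$$

*Proof:* Let $\pi$ be the joint law of the $b$ membership bits of one position. It gives every point of $\{0,1\}^b$ probability at least some $\kappa>0$. Its marginals are the Bernoulli law $\mu$ with mean $r$. We may assume that the families are nonempty. Let $Q_k$ be the law of $D_k$ conditioned on $\mathcal A_k$.

Build a joint law $Q$ one position at a time. Given the earlier positions, let $\mu_k$ be the law under $Q_k$ of the next bit of the $k$-th set, conditioned on that set's earlier bits. Let $d_k$ be the total variation distance between $\mu_k$ and $\mu$. Draw $b$ bits from $\pi$, and convert the $k$-th to law $\mu_k$ by a coupling that changes it with probability $d_k$.

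The resulting law $\pi'$ satisfies $\|\pi'-\pi\|_1\le2\sum_k d_k$. With relative entropy in nats, the chi-square bound and Pinsker's inequality give
$$\mathrm{KL}(\pi'\|\pi)\le\frac{\|\pi'-\pi\|_1^2}{\kappa}\le\frac{4b}{\kappa}\sum_kd_k^2\le\frac{2b}\kappa\sum_k\mathrm{KL}(\mu_k\|\mu).$$
The marginals of $Q$ are the $Q_k$. With $c=2b/\kappa$, the chain rule yields
$$\mathrm{KL}(Q\|\pi^{n})\le c\sum_k\mathrm{KL}(Q_k\|\mu^{n})=-c\sum_k\ln\Pr(D_k\in\mathcal A_k).$$
Since $Q$ is supported on $\mathcal A_1\times\dots\times\mathcal A_b$, the left side is at least $-\ln\pi^{n}(\mathcal A_1\times\dots\times\mathcal A_b)$. ∎

**Definition:** The *doubt* about packet $i$ is $a_i(D)=1-\max_v\Pr(X_i=v\mid Y_D)$. It is a function of $Y_D$.

The doubt is the conditional error probability of the best guess of $X_i$. If $D'$ is a thinning of $D$, then $Y_{D'}$ contains every packet of $Y_D$, so the best guess from it is at least as good. Hence, for every event $G$ determined by $Y_D$,
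$$\mathbb E[1_G\,a_i(D')]\le\mathbb E[1_G\,a_i(D)]. \tag{4}$$

**Lemma 4.** *Let $0<\gamma<p<1$ and $b\ge1$. There is a constant $\Gamma=\Gamma(p,b,\gamma)$ such that every code and decoder admit a map $x\mapsto T(x)\subseteq[N]$ with the following two properties.*

1. *The variable $U=\big(T(X),(X_i)_{i\in T(X)}\big)$ satisfies $H(U\mid Y_{p-\gamma})\le\gamma N$.*
2. *The expected number of $b$-windows in $[N]$ that miss $T(X)$ is at most $\Gamma N\big(P_b(p)+P_{\rm err}(p)\big)$.*

*Proof:* Choose an integer $M\ge12$ with $h_2(6/M)+6/M\le\gamma$, where $h_2$ is binary entropy in bits. For $1\le k\le M+1$, put $r_k=p-k\gamma/(M+1)$ and
$$T_k(x)=\{i:\mathbb E[a_i(D)\mid X=x]\le\varepsilon_k\},\qquad D\text{ of rate }r_k.$$
We abbreviate $T_k(X)$ to $T_k$. Set $\varepsilon_{M+1}=\frac12$. Positive constants $\eta_M,\varepsilon_M,\dots,\eta_1,\varepsilon_1$ will be chosen in that order, depending only on $p$ and $\gamma$.

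*Step 1: an observable set between $T_k$ and $T_{k+1}$.* Fix $k\le M$. Let $D$ have rate $r_k$, and let $D',D''$ be thinnings to rate $r_{k+1}$. Define
$$S_k=\{i:\mathbb E[a_i(D)\mid X,D']\le\eta_k\}.$$
Given $D'$, the word $Y_D$ arises from $Y_{D'}$ by further independent drops. So $S_k$ is a function of $Y_{D'}$.

Write $\varepsilon=\varepsilon_{k+1}$ and $\eta=\eta_k$. Fix $i$, and put
$$u=\Pr(i\in S_k\setminus T_{k+1}),\qquad G=\{i\in S_k,\ a_i(D'')>\varepsilon/2\}.$$
By Markov's inequality, $\Pr(i\in S_k,\ a_i(D)>\sqrt\eta)\le\sqrt\eta$. By (4) and Markov's inequality,
$$\Pr\big(a_i(D)\le\sqrt\eta,\ a_i(D'')>\varepsilon/2\big)\le2\sqrt\eta/\varepsilon.$$
Thus $\Pr(G)\le3\sqrt\eta/\varepsilon$.

On the other hand, if $i\notin T_{k+1}(x)$, then $a_i(D'')>\varepsilon/2$ has probability at least $\varepsilon/2$ given $X=x$. Apply Lemma 3 to $D',D''$ for each such $x$, with $c=c(r_{k+1},r_k,2)$. Jensen's inequality gives
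$$\Pr(G)\ge\mathbb E\Big[\Big(1_{\{i\notin T_{k+1}\}}\Pr(i\in S_k\mid X)\,\frac\varepsilon2\Big)^c\Big]\ge\Big(\frac{u\varepsilon}2\Big)^c.$$
Choose $\eta_k$ so that $3\sqrt{\eta_k}/\varepsilon\le(\varepsilon/(2M))^c$, and then put $\varepsilon_k=\min(\eta_k/M,1/M^2)$. For every $i$ we obtain
$$\Pr(i\in S_k\setminus T_{k+1})\le\frac1M,\qquad\Pr(i\in T_k\setminus S_k)\le\frac{\varepsilon_k}{\eta_k}\le\frac1M. \tag{5}$$
The second bound is Markov's inequality, conditional on $X$.

*Step 2: property 1.* The $M$ differences $\mathbb E|T_{k+1}|-\mathbb E|T_k|$ sum to at most $N$. Fix a $k$ whose difference is at most $N/M$, and take $T=T_k$. By (5), $\mathbb E|S_k|\le\mathbb E|T|+2N/M$. Therefore
$$\mathbb E|T\setminus S_k|\le N/M,\qquad \mathbb E|S_k\setminus T|\le3N/M.$$
Let $\hat X_i$ be the best guess of $X_i$ from $Y_D$. Then
$$\Pr(i\in T,\ \hat X_i\ne X_i)\le\Pr\big(i\in T,\ a_i(D)>\tfrac1M\big)+\Pr\big(a_i(D)\le\tfrac1M,\ \hat X_i\ne X_i\big),$$
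which is at most $M\varepsilon_k+1/M\le2/M$.

Regard $U$ as a word of length $N$ with $X_i$ at the positions in $T$ and a blank elsewhere. Estimate it by writing $\hat X_i$ on $S_k$ and a blank elsewhere. This estimate is a function of $(Y_{D'},D)$, and its expected number of wrong letters is at most $6N/M$. Fano's inequality, applied to each letter, and concavity give
$$H(U\mid Y_{D'},D)\le N\big(h_2(6/M)+6/M\big)\le\gamma N.$$
Given $Y_{D'}$, the set $D$ is independent of $X$, so it can be removed from the conditioning. Property 1 follows because $p-\gamma\le r_{k+1}$.

*Step 3: property 2.* Now let $D$ have rate $p$, and run the decoder on $Y_D$. For a $b$-window $W\subseteq[N]$, let $D_i$, $i\in W$, be thinnings to rate $r_k$. Let $G_W$ be the event that $a_i(D_i)>\varepsilon_k/2$ for all $i\in W$. If $W$ misses $T(x)$, each of these $b$ conditions has probability at least $\varepsilon_k/2$ given $X=x$. Lemma 3, with $c'=c(r_k,p,b)$, gives
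$$\Pr(G_W)\ge(\varepsilon_k/2)^{bc'}\Pr(W\cap T=\emptyset).$$

On $G_W$, either all of $W$ is lost, or the decoder delivers some $i\in W$ although $a_i(D_i)>\varepsilon_k/2$. By (4), the latter event has, for each $i$, probability at most
$$\frac2{\varepsilon_k}\mathbb E\big[1_{\{i\text{ delivered}\}}\,a_i(D)\big]\le\frac2{\varepsilon_k}\Pr(i\text{ is delivered wrongly}).$$
Summing over windows, we get
$$(\varepsilon_k/2)^{bc'}\sum_W\Pr(W\cap T=\emptyset)\le NP_b(p)+\frac{2b}{\varepsilon_k}NP_{\rm err}(p).$$
There are only $M$ possible values of $k$, so one constant $\Gamma$ covers them all. ∎

### D. Least Redundancy for a Burst Limit

We can now compare an arbitrary code with the best labeling.

**Theorem 2.** *For every burst limit and every alphabet size $q\ge2$,*
$$\rho^*=\lambda=\min_{1\le t\le b_m}\frac{F(t-1)+\theta_m}{t}.$$
*This value is approached by systematic codes with exact decoding, which can be linear if $q$ is a prime power. Conversely, for each $\rho<\lambda$ there is $\beta>0$ such that $\sigma\ge\beta$ for every code with $K/N\le\rho$, whatever its block length, alphabet and decoders.*

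*Proof:* Take the periodic labeling of Lemma 2, and let $N$ be a multiple of its period. For each $j\ge1$, protect the packets labeled $\theta_j$ at rate $p_j$. The redundancy is at most $\lambda+\gamma+o(1)$. Every $b_j$-window contains a packet protected at a rate of at least $p_j$, so $\sigma=e^{-\Omega(N)}$. Hence $\rho^*\le\lambda$.

For the converse, fix a code, its decoders, and $0<\gamma<p_1$. Apply Lemma 4 to each $(p_j,b_j)$, obtaining a set $T^{(j)}$ and a variable $U_j$. Let $\Gamma$ be the largest of the $m$ constants. Put
$$V_0=X,\qquad V_j=(U_j,\dots,U_m)\quad(1\le j\le m),$$
and let $V_{m+1}$ be constant. Each $V_{j+1}$ is a function of $V_j$. Put $s_0=0$ and $s_j=p_j-\gamma$. For $0\le j\le m$,
$$H(V_j\mid V_{j+1},Y_{s_j})\le\gamma N. \tag{6}$$
For $j\ge1$ this is property 1, and for $j=0$ it follows from injectivity.

For a function $V$ of $X$ and a set $D$ of rate $s$, define
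$$g_V(s)=\frac{H(Y_D\mid D,V)}{1-s}=\sum_{\ell=1}^nH\big(Z_\ell\mid V,Y_s^{<\ell}\big).$$
Here $Y_s^{<\ell}$ is the received word restricted to the first $\ell-1$ positions, and the equality is the chain rule. The sum shows that $g_V(s)$ is nondecreasing in $s$ and at most $n$. Also $g_{V_0}=0$. By (6),
$$g_{V_{j+1}}(s_j)-g_{V_j}(s_j)=\frac{I(V_j;Y_{s_j}\mid V_{j+1})}{1-s_j}\ge\frac{H(V_j)-H(V_{j+1})-\gamma N}{1-s_j}.$$
Add these inequalities for $0\le j\le m$, using $g_{V_j}(s_j)\ge g_{V_j}(s_{j-1})$ for $j\ge1$. Since $1/(1-s)=1+\theta(s)$, summation by parts gives
$$N+K\ge N+\sum_{j=1}^m\big(\theta(s_j)-\theta(s_{j-1})\big)H(V_j)-O(\gamma)N.$$
The implied constants depend only on the burst limit. We have $\theta(s_j)=\theta_j+O(\gamma)$ and $H(V_j)\le N$. Using (1), we conclude that
$$K\ge\sum_{j=1}^m(\theta_j-\theta_{j-1})\,\mathbb E\big|T^{(j)}\cup\dots\cup T^{(m)}\big|-O(\gamma)N. \tag{7}$$

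Label position $i$ with the largest $\theta_j$ for which $i\in T^{(j)}$, or with $0$ if there is none. The sum in (7) is the expected sum of these labels. In every $b_j$-window that misses $T^{(j)}$, raise one label to $\theta_m$. This makes the labeling valid, and by property 2 it adds at most $\theta_m\Gamma N\sigma$ in expectation. Lemma 2 now gives
$$\frac KN\ge\lambda-\frac{\theta_m}N-O(\gamma)-\theta_m\Gamma\sigma.$$
Regarding many consecutive blocks as one block changes neither $K/N$ nor $\sigma$, so the term $\theta_m/N$ can be removed. If $K/N\le\rho<\lambda$, choose $\gamma$ to make the $O(\gamma)$ term at most $(\lambda-\rho)/2$. Then $\sigma\ge(\lambda-\rho)/(2\theta_m\Gamma)$. ∎

As an example, suppose we allow no losses up to a network loss rate of 2%, only isolated losses up to 5%, two in a row up to 10%, and three in a row up to 15%. The minimum in (3) is attained by the labeling (2), and $\rho^*\approx8.2\%$. Full recovery at 15% takes $17.6\%$.

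### E. Estimate of the Least Redundancy

The ceiling can also be a curve. Let $b(p)$ be a nondecreasing function from $(0,p_{\max})$ to the positive integers, where $p_{\max}\le1$. Define $\rho^*$ as before, now requiring $P_{b(p)}(p)+P_{\rm err}(p)\to0$ at every $p<p_{\max}$.

Theorem 2 determines this quantity too. First suppose that $p_{\max}<1$ and $b$ is bounded. List the values $b_j$ that $b$ takes on intervals of positive length, and let $p_j$ be the right endpoints of those intervals. Codes that meet this list under exact decoding also meet the curve, by monotonicity. Codes that meet the curve also meet the list with each $p_j$ lowered slightly. Since $\lambda$ is continuous in the $\theta_j$, we get $\rho^*=\lambda$.

For a general curve, $\rho^*$ is the supremum of its values on the intervals $(0,p')$ with $p'<p_{\max}$. To attain the supremum, let $p'$ increase to $p_{\max}$ and choose for each $p'$ a code for its list, with $\sigma$ and the excess redundancy tending to zero.

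Define
$$J=\int_0^{p_{\max}}\frac{dp}{(1-p)^2\,b(p)}.$$
Since $d\theta=dp/(1-p)^2$, the corresponding quantity for a list is $J=\sum_j(\theta_j-\theta_{j-1})/b_j$.

**Theorem 3.** *For every burst limit and every nondecreasing curve $b$,*
$$J\le\rho^*\le\frac J{\ln2}.$$
*For a burst limit, $\rho^*=J$ if and only if each $b_j$ divides $b_{j+1}$. The constant $1/\ln2$ cannot be lowered.*

*Proof:* By the reduction above, it suffices to treat lists. In the periodic labeling of Lemma 2, let $A_j$ be the set of positions with label at least $\theta_j$. Then
$$\lambda=\sum_j(\theta_j-\theta_{j-1})\,\mathrm{density}(A_j).$$
Consecutive elements of $A_j$ differ by at most $b_j$, so $\lambda\ge J$. Equality forces every such difference to equal $b_j$. In that case $A_{j+1}\subseteq A_j$ implies that $b_j$ divides $b_{j+1}$.

For the upper bound, take any real numbers $0<y_j\le b_j$ such that each $y_{j+1}/y_j$ is an integer. The sets $A'_j=\{\lceil ty_j\rceil:t=1,2,\dots\}$ are nested. Each $A'_j$ meets every $b_j$-window and has at most $N/y_j$ elements in $[N]$. Labeling $i$ with the largest $\theta_j$ such that $i\in A'_j$, or with $0$, is therefore valid. Lemma 2 gives, as $N\to\infty$,
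$$\lambda\le\sum_j\frac{\theta_j-\theta_{j-1}}{y_j}.$$
If the divisibility condition holds, take $y_j=b_j$. In general, take $y_j=2^{u+\lfloor\log_2b_j-u\rfloor}$ with $u$ uniform on $[0,1)$. Then $\log_2(b_j/y_j)$ is uniform on $[0,1)$, so $\mathbb E[1/y_j]=1/(b_j\ln2)$. Sharpness is shown after Theorem 4. ∎

Rounding to shifted powers of two is a device from inventory scheduling [12]. The same constant appears in the theorem of de Bruijn and Erdős [13] on the largest gap left by successive points on a circle.

**Corollary 1.** *A nondecreasing curve on $(0,1)$ can be met with finite redundancy if and only if $J<\infty$. For $\alpha\ge0$, the curve $b(p)=\big\lceil\frac1{1-p}\big(\ln\frac e{1-p}\big)^\alpha\big\rceil$ can be met with finite redundancy exactly when $\alpha>1$.*

### F. Keeping Every Burst Within the Uncoded Mean

We return to the benchmark used in [1]. Excluding loss rows longer than $1/(1-p)$ corresponds to the curve $b(p)=\lfloor1/(1-p)\rfloor+1$.

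**Theorem 4.** *Let $0<p_{\max}<1$ and $\Theta=\theta(p_{\max})$. Let $k$ be the integer with $2^k<\Theta+2\le2^{k+1}$. For this curve on $(0,p_{\max})$,*
$$\rho^*=k-2+\frac{\Theta+2}{2^k},$$
*and $0\le\log_2(1+\Theta/2)-\rho^*<0.09$.*

*Proof:* We have $b(p)=\lfloor\theta(p)\rfloor+2$. The associated list has $m=\lceil\Theta\rceil$, $b_j=j+1$ and $\theta_j=\min(j,\Theta)$. Thus $w(t)=t-1$ for $1\le t\le m$. In this range, the recursion for $F(t)$ computes the least sum of node depths in a binary tree with $t$ nodes. Filling the tree level by level gives $F(t)=\sum_{i=1}^t\lfloor\log_2i\rfloor$. For $t\le m+1$ and $2^\ell\le t\le2^{\ell+1}$, it follows that
$$\frac{F(t-1)+\Theta}t=\ell+\frac{\Theta+2-2^{\ell+1}}t.$$
This expression decreases in $t$ when $\ell<k$ and is nondecreasing when $\ell\ge k$. The minimum is at $t=2^k$, which is at most $m+1$. This gives the formula.

With $y=(\Theta+2)/2^k\in(1,2]$, the stated difference equals $\log_2y-(y-1)$, which lies in $[0,0.09)$. ∎

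For this curve, $J=\ln\Theta+O(1)$ as $\Theta\to\infty$. Hence $\rho^*/J\to1/\ln2$, which completes the proof of Theorem 3.

A long systematic Reed–Solomon code needs redundancy $\Theta$ to meet the same curve. With less, there is a $p<p_{\max}$ at which almost every block fails to decode, so that $P_b(p)\to p^b$. Table 1 compares the two requirements.

| $p_{\max}$ | Reed–Solomon | Optimal code |
|---|---|---|
| 15% | 0.176 | 0.088 |
| 50% | 1 | 0.5 |
| 70% | 2.333 | 1.083 |
| 80% | 4 | 1.5 |
| 90% | 9 | 2.375 |
| 99% | 99 | 5.578 |

Table 1. Limiting redundancy needed to suppress loss rows longer than $1/(1-p)$ at every $p<p_{\max}$.

If $p$ is known, Theorem 2 with $m=1$ gives $\theta(p)/b(p)$, which is less than $1$. The unbounded growth in Theorem 4 is therefore the cost of serving all loss rates with one code.

## V. Conclusion

Under Bernoulli losses, the least redundancy that enforces a ceiling on burst length is the mean label of the best periodic labeling. The long bursts observed in [1] can thus be avoided, often for much less than the cost of full recovery. The saving comes entirely from protecting positions unequally. Nothing further is gained, asymptotically, by letting the recovered packets depend on the drops or on the data.

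Our constructions need long blocks, and the constant $\beta$ supplied by the proof of Theorem 2 is very small. We have not determined the best tradeoff at the short block lengths used for conversational voice. We also leave open the case of prescribed nonzero burst frequencies at several loss rates.
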